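\documentclass[journal]{IEEEtran}

\usepackage{amsmath, amssymb, cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\title{Information and Energy Transmission with Sampled Harvesting Functions: A Short Proof of the Noiseless Energy-Loss Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits simultaneous information and energy transmission (SIET) with a harvesting function on $[0,1]$ that is known only at $m$ evenly spaced points and whose derivatives of orders $0,\ldots,\lambda$ are bounded by $K$. The main theorem of Seo and Varshney says that, for noiseless samples, the worst-case energy loss is $O(m^{-\lambda})$. Their proof rests on an error bound for spline interpolation. We prove the explicit bound $2K(\lambda/m)^{\lambda}$, for every channel and every feasible rate, using only Rolle's theorem and integration. A separate argument shows that under i.i.d.\ zero-mean measurement noise of finite variance, the minimax expected energy loss is $O((\ln m/m)^{\lambda/(2\lambda+1)})$. For Gaussian noise and rates below capacity this order is exact, so the faster decay that Seo and Varshney state for noisy samples does not hold.
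\end{abstract}

\section{Introduction}
In simultaneous information and energy transmission (SIET), one signal must both convey a message and power the receiver. The tradeoff between these tasks \cite{Varshney2008} depends on a harvesting function, which gives the energy collected from each symbol. For a real circuit, this function may be available only as a table of measurements.

Seo and Varshney \cite{SeoV} asked how much energy is lost when a codebook is designed from such a table. Their main theorem \cite[Thm.~4]{SeoV} bounds the worst-case loss by $O(m^{-\lambda})$, given $m$ evenly spaced noiseless samples of a function on $[0,1]$ with $\lambda$ bounded derivatives. The proof introduces a spline interpolant, applies an approximation theorem of Unser and Daubechies \cite{UnserD1997} to it twice, and then compares two optimal input distributions. The analytic work lies in the cited theorem. Seo and Kim \cite{SeoK} follow the same route with wavelets for functions of bounded variation, and remark that wavelet approximation theory also recovers the order $m^{-\lambda}$ for smooth functions. The source coding counterpart of the problem was studied earlier by Niesen, Shah, and Wornell \cite{NiesenSW2006}.

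Our aim is to prove this theorem in full, from calculus alone. The loss depends only on how far apart two functions with the same samples can be, so nothing has to be reconstructed. The difference of two such functions has closely spaced zeros, and by Rolle's theorem so do its derivatives of order below $\lambda$. Each integration from a zero then gains a factor $\lambda/m$. This removes the interpolant, its approximation theorem, and the need for optimal distributions to exist. It also gives an explicit constant.

The tools are classical. Iterating Rolle's theorem is the idea behind Cauchy's remainder for polynomial interpolation \cite[Ch.~3]{Davis1963} and de la Vall\'ee Poussin's estimates for functions with many zeros \cite{Poussin1929}. Bounds of this kind are now called sampling inequalities \cite{RiegerSZ}. Reducing to functions with zero samples is standard in optimal recovery \cite[Sec.~2]{KriegU}, and the passage from a uniform bound to an energy bound is a shortened form of the step in \cite{SeoV}. Our contribution to the noiseless theorem is the direct proof assembled from these ideas.

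A companion result \cite[Thm.~11]{SeoV} asserts a loss of $O(m^{-(\lambda+1)/(2\lambda+3)})$ for noisy samples. We show that this fails for Gaussian noise at every rate below capacity. In its place we prove $O((\ln m/m)^{\lambda/(2\lambda+1)})$ under the original assumption of i.i.d.\ zero-mean noise with finite variance.

Sec.~\ref{sec:formulation} gives the definitions. Sec.~\ref{sec:loss} begins with the proof of the main theorem, draws some consequences, and then turns to noisy samples. Sec.~\ref{sec:multicast} covers multicast, and Sec.~\ref{sec:conclusion} closes the paper.

\section{Problem Formulation} \label{sec:formulation}
We use the model of \cite{SeoV}. Fix a channel with input alphabet $[0,1]$. Write $I(P)$ for the mutual information under input distribution $P$, and let $C_{\textsf{max}}=\sup_P I(P)$. Call a rate $R\ge0$ \emph{feasible} if
\[
\mathcal{A}_R=\{P: I(P)\ge R\}
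\]
is nonempty. These are the rates at which the following \emph{energy-capacity} functions are defined. For a harvesting function $f$ and a set $F$ of such functions,
\begin{align*}
B_f(R)&=\sup_{P\in\mathcal{A}_R}\mathbb{E}_P[f(X)],\\
B_F(R)&=\sup_{P\in\mathcal{A}_R}\,\inf_{f\in F}\mathbb{E}_P[f(X)].
\end{align*}
The \emph{capacity-energy} function $C_F(B)$ is the supremum of $I(P)$ subject to $\mathbb{E}_P[f(X)]\ge B$ for all $f\in F$, and $C_f=C_{\{f\}}$. We do not assume that these suprema are attained.

\subsection{Continuity}
No continuity of the channel is needed. For the harvesting functions, fix an integer $\lambda\ge1$ and a constant $K>0$.
\begin{defi}
The Sobolev space $\mathcal{W}_\infty^\lambda$ consists of the functions $f\in C^{\lambda-1}[0,1]$ for which $f^{(\lambda-1)}$ is absolutely continuous and $f^{(\lambda)}$ is essentially bounded. The class of harvesting functions is
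\[
\Gamma^K=\{f\in\mathcal{W}_\infty^\lambda:\|f^{(k)}\|_\infty\le K,\ 0\le k\le\lambda\}.
\]
\end{defi}
We write $\|f\|_J$ for the essential supremum of $|f|$ on an interval $J$. For continuous $f$ this is the ordinary supremum.

\subsection{Sampling and Losses}
The true function $\beta\in\Gamma^K$ is sampled at $x_i=i/(m-1)$, $0\le i\le m-1$, where $m\ge2$. Noiseless samples leave the candidates
\[
\Gamma(\beta,m)=\{f\in\Gamma^K: f(x_i)=\beta(x_i)\text{ for all }i\}.
\]
The energy and information losses are
\begin{align*}
\Delta_{\textsf{E}}(R)&=\sup_{\beta\in\Gamma^K}\big[B_\beta(R)-B_{\Gamma(\beta,m)}(R)\big],\\
\Delta_{\textsf{I}}(B;\beta)&=C_\beta(B)-C_{\Gamma(\beta,m)}(B).
\end{align*}

Noisy samples are $T_i=\beta(x_i)+Z_i$, where the $Z_i$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. The energy loss is then
\[
\bar{\Delta}_{\textsf{E}}(R)=\inf_{\hat\beta_m}\sup_{\beta\in\Gamma^K}\mathbb{E}\big|B_\beta(R)-B_{\hat\beta_m}(R)\big|,
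\]
where the infimum is over estimators based on $T_0,\ldots,T_{m-1}$.

\section{Sampling Loss in Energy and Information} \label{sec:loss}

\subsection{Noiseless Samples}
The following is \cite[Thm.~4]{SeoV} with an explicit constant. Its proof uses no other result of this paper.

\begin{thm} \label{thm:main}
For every channel, every feasible $R$, and every $m\ge2$,
\[
0\le\Delta_{\textsf{E}}(R)\le\epsilon_m:=2K(\lambda/m)^{\lambda}.
\]
\end{thm}
\begin{IEEEproof}
Let $\beta\in\Gamma^K$, $f\in\Gamma(\beta,m)$, and $g=\beta-f$. We claim that
\begin{equation}
|g(x)|\le\epsilon_m\quad\text{for all }x\in[0,1]. \label{eq:claim}
\end{equation}
If $m<\lambda$, this follows from $|g|\le2K$. Otherwise $x$ lies in an interval $J=[\frac jm,\frac{j+\lambda}m]$ with $j\in\{0,\ldots,m-\lambda\}$. Since $\frac im\le x_i\le\frac{i+1}m$, this interval contains $\lambda$ zeros of $g$, namely $x_j,\ldots,x_{j+\lambda-1}$. By Rolle's theorem, each of $g,g',\ldots,g^{(\lambda-1)}$ has a zero in $J$. Each is the integral of its derivative from that zero, so
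\begin{equation}
\|g\|_J\le\frac\lambda m\|g'\|_J\le\cdots\le\Big(\frac\lambda m\Big)^{\lambda}\|g^{(\lambda)}\|_J. \label{eq:chain}
\end{equation}
As $\|g^{(\lambda)}\|_J\le2K$, this proves \eqref{eq:claim}.

By \eqref{eq:claim} and because $\beta\in\Gamma(\beta,m)$, every $P$ satisfies
\[
\mathbb{E}_P[\beta(X)]-\epsilon_m\le\inf_{f\in\Gamma(\beta,m)}\mathbb{E}_P[f(X)]\le\mathbb{E}_P[\beta(X)].
\]
Taking suprema over $P\in\mathcal{A}_R$ finishes the proof.
\end{IEEEproof}

Rolle's theorem is applied only to $g,\ldots,g^{(\lambda-2)}$, which are continuously differentiable, so the Sobolev regularity suffices. Since \eqref{eq:claim} holds at every point, input distributions with atoms are covered.

The same estimate yields a codebook design, a counterpart of \cite[Cor.~5]{SeoV} with piecewise polynomials in place of the spline. Let $m\ge\lambda$. Given $x$, take the first interval $J$ above that contains it. Set $\hat\beta_m(x)=p_J(x)$, where $p_J$ is the polynomial of degree less than $\lambda$ that agrees with $\beta$ at $x_j,\ldots,x_{j+\lambda-1}$.

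\begin{cor}
Let $m\ge\lambda$, $\beta\in\Gamma^K$, and $\tau\ge0$. If $P\in\mathcal{A}_R$ satisfies $\mathbb{E}_P[\hat\beta_m(X)]\ge B_{\hat\beta_m}(R)-\tau$, then
\[
\mathbb{E}_P[\beta(X)]\ge B_\beta(R)-\epsilon_m-\tau.
\]
\end{cor}
\begin{IEEEproof}
The chain \eqref{eq:chain} applies to $g=\beta-p_J$, whose $\lambda$th derivative is $\beta^{(\lambda)}$. Hence $|\beta-\hat\beta_m|\le\epsilon_m/2$ everywhere. Replacing $\hat\beta_m$ by $\beta$ therefore changes each side of the hypothesis by at most $\epsilon_m/2$.
\end{IEEEproof}

The next two results use a mixing step. Let $B_{\textsf{max}}=\max_x\beta(x)$. For $\theta\in(0,1)$, let $P_\theta$ be $(1-\theta)P$ plus an atom of mass $\theta$ at a maximizer of $\beta$. Mutual information is nonnegative and concave in $P$, so
\begin{equation}
I(P_\theta)\ge(1-\theta)I(P). \label{eq:mix}
\end{equation}
First, the order in Thm.~\ref{thm:main} is exact below capacity. We use a bump function as in \cite[Thm.~7]{SeoV}, but need no condition on an optimal distribution.

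\begin{prop} \label{prop:tight}
For every channel and every fixed $R$ with $0\le R<C_{\textsf{max}}$, $\Delta_{\textsf{E}}(R)=\Theta(m^{-\lambda})$.
\end{prop}
\begin{IEEEproof}
Choose $P$ and $\theta\in(0,1)$ with $(1-\theta)I(P)\ge R$. Fix a smooth $\psi\ge0$ on $\mathbb{R}$, supported in $(0,1)$, with maximum $a>0$ and with $|\psi^{(k)}|\le K$ for $0\le k\le\lambda$. For integers $0\le j<n$, the function
\[
\psi_{n,j}(x)=n^{-\lambda}\psi(nx-j)
\]
is nonnegative and belongs to $\Gamma^K$. Its mixture $P_\theta$ lies in $\mathcal{A}_R$ by \eqref{eq:mix}, so
\begin{equation}
B_{\psi_{n,j}}(R)\ge\theta a n^{-\lambda}. \label{eq:bump}
\end{equation}
All samples of $\beta=\psi_{m-1,0}$ vanish. Thus $0\in\Gamma(\beta,m)$ and $B_{\Gamma(\beta,m)}(R)\le0$, which gives $\Delta_{\textsf{E}}(R)\ge\theta a(m-1)^{-\lambda}$. Thm.~\ref{thm:main} gives the upper bound.
\end{IEEEproof}

Second, when capacity is finite, the information loss at any fixed $B<B_{\textsf{max}}$ is $O(m^{-\lambda})$. This is the conclusion of \cite[Cor.~9]{SeoV}, without its Lipschitz hypothesis.

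\begin{cor}
If $C_{\textsf{max}}<\infty$, $\beta\in\Gamma^K$, and $B+\epsilon_m<B_{\textsf{max}}$, then
\[
\Delta_{\textsf{I}}(B;\beta)\le\frac{C_{\textsf{max}}\,\epsilon_m}{B_{\textsf{max}}-B}.
\]
\end{cor}
\begin{IEEEproof}
Put $\theta=\epsilon_m/(B_{\textsf{max}}-B)$. If $P$ delivers energy at least $B$ under $\beta$, then $P_\theta$ delivers at least $B+\epsilon_m$. By \eqref{eq:claim}, $P_\theta$ delivers at least $B$ under every candidate. Now \eqref{eq:mix} gives $C_{\Gamma(\beta,m)}(B)\ge(1-\theta)C_\beta(B)$.
\end{IEEEproof}

\subsection{Noisy Samples}
The exponent $(\lambda+1)/(2\lambda+3)$ in \cite[Thm.~11]{SeoV} comes from \cite[Lem.~10]{SeoV}. That lemma quotes the regression rate for smoothness $\lambda+1$, whereas $\Gamma^K$ controls only $\lambda$ derivatives. We replace the stated order by
\[
\rho_m=(\ln m/m)^{\lambda/(2\lambda+1)},
\]
the classical rate for regression in the uniform norm \cite{Stone1982,Tsybakov2009}. The same rate is known to govern worst-case noisy optimization of smooth functions \cite{WangBS2018}.

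We first prove a standard sampling inequality, with small values in place of zeros and the mean value theorem in place of Rolle's theorem.

\begin{lem} \label{lem:stable}
Let $g\in\mathcal{W}_\infty^\lambda$ and $0<h\le3^{1-\lambda}$. Suppose every closed subinterval of $[0,1]$ of length $h$ contains a point where $|g|\le\eta$. Then
\[
\|g\|_\infty\le c_\lambda\big(\eta+h^\lambda\|g^{(\lambda)}\|_\infty\big),
\]
where $c_\lambda$ depends only on $\lambda$.
\end{lem}
\begin{IEEEproof}
Integration gives $\|g\|_\infty\le\eta+h\|g'\|_\infty$, so we may take $c_1=1$. Let $\lambda\ge2$. A closed subinterval of length $3h$ has a point with $|g|\le\eta$ in each outer third. By the mean value theorem, it has a point with $|g'|\le2\eta/h$. Induction, applied to $g'$, gives
\[
\|g'\|_\infty\le c_{\lambda-1}\big(2\eta/h+(3h)^{\lambda-1}\|g^{(\lambda)}\|_\infty\big).
\]
Hence $c_\lambda=1+3^{\lambda-1}c_{\lambda-1}$ suffices.
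\end{IEEEproof}

Since the noise is only assumed to have finite variance, the upper bound below uses the majority argument behind median-of-means estimation. See \cite{LugosiM,BenHamouG} for its use in regression. The lower bound is the usual test of zero against a mixture of bumps \cite{IngsterS2003}.

\begin{thm} \label{thm:noisy}
For every channel, the following hold as $m\to\infty$.
\begin{enumerate}
\item For every feasible $R$, $\bar\Delta_{\textsf{E}}(R)=O(\rho_m)$, with a constant depending only on $\lambda,K,\sigma$.
\item If the noise is Gaussian and $0\le R<C_{\textsf{max}}$ is fixed, then $\bar\Delta_{\textsf{E}}(R)=\Omega(\rho_m)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Take $m$ large throughout.

1) Put $r=\lceil\rho_m^{-2}\rceil$ and $s=\lceil2\log_2m\rceil$. A \emph{window} is any run of $rs$ consecutive sample points, divided into $s$ consecutive groups of size $r$. Say that $f$ \emph{fits} a group $G$ if
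\[
\Big|\frac1r\sum_{x_i\in G}\big(T_i-f(x_i)\big)\Big|<4\sigma\rho_m.
\]
Call $f$ \emph{consistent} if it fits more than half of the groups in every window. Fix a sequence in $\Gamma^K$ that is dense in the uniform norm. Let $\hat\beta_m$ be its first consistent member, or $0$ if there is none.

By Chebyshev's inequality, $\beta$ fails to fit a given group with probability at most $1/16$. The groups in a window are independent, so $\beta$ fails at least half of them with probability at most $2^s16^{-s/2}\le m^{-2}$. There are at most $m$ windows. Hence $\beta$ is consistent with probability at least $1-1/m$.

On that event $\hat\beta_m$ is also consistent, since consistency is an open condition on $f$. The two functions then fit a common group in every window. The average of $g=\beta-\hat\beta_m$ over that group has modulus less than $8\sigma\rho_m$. By continuity, $g$ takes this average value somewhere between the endpoints of the group. Every closed subinterval of length
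\[
h=\frac{rs}{m-1}=O(\rho_m^{1/\lambda})
\]
contains a window, so Lem.~\ref{lem:stable} gives $\|g\|_\infty=O(\rho_m)$. Off the event, $\|g\|_\infty\le2K$. Therefore, uniformly in $\beta$,
\[
\mathbb{E}\big|B_\beta(R)-B_{\hat\beta_m}(R)\big|\le\mathbb{E}\|g\|_\infty\le O(\rho_m)+\frac{2K}{m},
\]
which is $O(\rho_m)$.

2) Let $n=\lceil(m/\ln m)^{1/(2\lambda+1)}\rceil$. Take $\theta$ and $\psi$ as in the proof of Prop.~\ref{prop:tight}, scaling $\psi$ down so that $\gamma:=2a^2/\sigma^2<1/(2\lambda+1)$. Write $\mathbb{E}_0$ for expectation under $\beta=0$, and $L_j$ for the likelihood ratio of the samples under $\psi_{n,j}$ against $\beta=0$.

The bumps have disjoint supports, each containing at most $2m/n$ sample points. Under $\beta=0$, the $L_j$ are thus independent with mean one, and
\[
\mathbb{E}_0L_j^2=\exp\Big(\sigma^{-2}\sum_i\psi_{n,j}(x_i)^2\Big)\le e^{\gamma m/n^{2\lambda+1}}\le m^\gamma.
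\]
So $L=\frac1n\sum_jL_j$ has mean one and variance at most $m^\gamma/n$, which tends to zero.

For any estimator, put $V=B_{\hat\beta_m}(R)$, and let $b=\theta an^{-\lambda}$. The loss is $|V|$ under $\beta=0$. By \eqref{eq:bump}, it is at least $(b-V)_+$ under each bump. Since $|V|+(b-V)_+\ge b$, twice the worst-case expected loss is at least
\[
\mathbb{E}_0\big[|V|+L(b-V)_+\big]\ge b\,\mathbb{E}_0\min(1,L)=(1-o(1))\,b.
\]
Finally, $b=\Theta(\rho_m)$.
\end{IEEEproof}

Because $\lambda/(2\lambda+1)<(\lambda+1)/(2\lambda+3)$, part 2 contradicts the bound stated in \cite[Thm.~11]{SeoV} on every channel of positive capacity. Part 1 confirms its qualitative conclusion that the loss vanishes.

\section{Sampling Loss in SIET Multicast} \label{sec:multicast}
In multicast, finitely many receivers decode a common message. Receiver $\ell$ has its own channel output $Y^{(\ell)}$ and harvesting function $\beta^{(\ell)}\in\Gamma^K$. As in \cite[Sec.~IV]{SeoV}, its energy-capacity functions are defined with $\mathcal{A}_R$ replaced by
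\[
\mathcal{A}_R^{(\textsf{MC})}=\{P:I(X;Y^{(\ell)})\ge R\text{ for all }\ell\}.
\]
The loss $\Delta_{\textsf{E}}^{(\textsf{MC})}(R)$ is the largest of the receivers' worst-case energy losses.

\begin{cor}
For noiseless samples, $\Delta_{\textsf{E}}^{(\textsf{MC})}(R)\le\epsilon_m$ whenever $\mathcal{A}_R^{(\textsf{MC})}$ is nonempty.
\end{cor}
\begin{IEEEproof}
For each receiver, take the suprema in the last line of the proof of Thm.~\ref{thm:main} over $\mathcal{A}_R^{(\textsf{MC})}$.
\end{IEEEproof}

\section{Conclusion} \label{sec:conclusion}
By Rolle's theorem and integration, two functions in $\Gamma^K$ with the same $m$ evenly spaced samples differ by at most $2K(\lambda/m)^\lambda$. Averaging this inequality proves the noiseless energy-loss theorem of \cite{SeoV} for every channel and feasible rate, with no reconstruction step. The order $m^{-\lambda}$ is exact at each fixed rate below capacity. At those rates, Gaussian measurement noise changes the exact order to $(\ln m/m)^{\lambda/(2\lambda+1)}$. We have not revisited the end-to-end source-channel results of \cite{SeoV}.

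\end{document}
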